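# LINEAR COMPLEMENTARITY PROBLEMS AS LINEAR PROGRAMS: DEGENERATE SOLUTIONS AND THE NUMBER OF OBJECTIVES NEEDED

Claude

*Autonomous unpublished manuscript*

Mangasarian's conditions $MZ_1=Z_2+qc^T$, $r^TZ_1+s^TZ_2>0$, with $c,r,s\geqq0$ and Z-matrices $Z_1,Z_2$, guarantee that a linear program solves a feasible linear complementarity problem. They are known to be satisfiable when there is a nondegenerate vertex solution. We determine exactly when they are satisfiable for a feasible problem. Some feasible complementary basis, with principal transform $\bar M$, degenerate indices $\delta$ and remaining indices $\gamma$, must have $\bar M_{\delta\delta}$ hidden Z and $\bar M_{\delta\gamma}\leqq\bar M_{\delta\delta}V$ for some $V\geqq0$. We also bound the number of objectives, chosen from $M$ alone, that are needed to solve the problem for every $q$ having a feasible complementary basis. Mangasarian's construction uses up to $2^n$. For $R_0$-matrices the worst case is exactly $2^{n-1}$. For P-matrices with nonzero almost principal minors it lies between $2^{n-1}/n$ and $7\cdot2^n/\sqrt n$.

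---

Mangasarian [7, Theorem 2] gave conditions under which the linear complementarity problem in $R^n$

$$\text{LCP}\qquad w=Mx+q\geqq0,\quad x\geqq0,\quad x^Tw=0\tag{1}$$

can be replaced by the linear program

$$\text{LP}\qquad\underset{x}{\text{Minimize}}\ p^Tx\quad\text{subject to}\quad Mx+q\geqq0,\quad x\geqq0.\tag{2}$$

They ask for vectors $c,r,s$ and matrices $Z_1,Z_2$ with nonpositive off-diagonal entries such that

$$MZ_1=Z_2+qc^T,\qquad r^TZ_1+s^TZ_2>0,\qquad c,r,s\geqq0.\tag{3}$$

If (3) holds and the constraints of (2) are consistent, then the LP with $p=r+M^Ts$ is solvable and all its solutions solve the LCP. He proved conversely that (3) can be satisfied when the LCP has a vertex solution with $x+w>0$, and gave two solvable problems for which it cannot. The case $c=0$ defines the hidden Z-matrices [6, 3, 9], for which one $p$ works for all feasible $q$. Solvability of the LCP has also been characterized by other conditions, in [7, Theorems 1 and 3], in [2] and recently in [1]. These results do not say which degenerate problems satisfy (3), or how far the objective must depend on $q$.

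We strengthen the converse in both respects. Theorem 1 shows that, for a feasible LCP, (3) is equivalent to one objective working for all feasible right-hand sides near $q$. From this we obtain in Theorem 2 a necessary and sufficient criterion for (3), with no nondegeneracy assumption.

We then count objectives. The proof in [7] selects, according to the solution, one of up to $2^n$ vectors determined by $M$. Theorem 3 shows that for $R_0$-matrices $2^{n-1}$ vectors suffice for all $q$ having a feasible complementary basis, and that this number is optimal. Theorem 4 lowers it to $7\cdot2^n/\sqrt n$ for P-matrices with nonzero almost principal minors, and gives positive definite matrices of that kind which need at least $2^{n-1}/n$. Apart from the bound $2^n$ and the case of a single objective, we know of no earlier study of this number.

The dual of the LP is

$$\text{DP}\qquad\underset{y}{\text{Maximize}}\ -q^Ty\quad\text{subject to}\quad z=p-M^Ty\geqq0,\quad y\geqq0.\tag{4}$$

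Our notation is as follows. We put $N=\{1,\dots,n\}$, and write $M_i$ for row $i$ of $M$, $M_{\alpha\beta}$ for a submatrix, $e$ for a vector of ones, $e^i$ for a unit vector and $\triangle$ for symmetric difference. An index set is *even* or *odd* according to its cardinality. We write LCP$(M,q)$ when the data must be named.

A *Z-matrix* is a square matrix with no positive entry off the diagonal. The matrix $M$ is *hidden Z* if (3) can be satisfied with $c=0$. It is an *$R_0$-matrix* if LCP$(M,0)$ has only the zero solution, as happens whenever all principal minors are nonzero. It is a *P-matrix* if all principal minors are positive, and then the LCP has exactly one solution for each $q$ [11]. Positive definite matrices, which we do not require to be symmetric, are P-matrices. The *almost principal minors* are the determinants of $M_{\beta\cup\{i\},\beta\cup\{j\}}$ with distinct $i,j\notin\beta$.

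We call $q$, or the LCP, *feasible* if the constraints of (2) are consistent. We say that $p$ *serves* $q$ if the LP is solvable and all its solutions solve the LCP.

For $\alpha\subseteq N$, let $A_\alpha$ have row $M_i$ for $i\in\alpha$ and row $I_i$ otherwise. We call $\alpha$ a (complementary) *basis* if $\det A_\alpha=\det M_{\alpha\alpha}\neq0$, the empty determinant being 1. Put $(u_i,v_i)=(w_i,x_i)$ for $i\in\alpha$ and $(u_i,v_i)=(x_i,w_i)$ otherwise. For a basis, $w=Mx+q$ is equivalent to its *principal transform*

$$v=\bar Mu+\bar q.$$

Here $\bar M$ is independent of $q$, and $q\mapsto\bar q$ is a linear bijection. The objective becomes $\bar p^Tu$ plus a constant, where $p=A_\alpha^T\bar p$. The basis is *feasible* if $\bar q\geqq0$, and then $u=0$ gives its *basic solution*, a vertex of the feasible set that solves the LCP. The nondegenerate vertex solutions are exactly the basic solutions with $\bar q>0$.

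For a basis $\alpha$ define

$$C_\alpha(M)=\{q\mid\bar q\geqq0\},\qquad D_\alpha=\{p\mid\bar p>0\}.$$

The cone $C_\alpha(M)$ is generated by the vectors $-Me^i$, $i\in\alpha$, and $e^i$, $i\notin\alpha$. Hence $D_\alpha$ is the interior of $C_\alpha(-M^T)$. We shall use two observations.

**(A)** If $q\in C_\alpha(M)$ and $p\in D_\alpha$, then the basic solution is the only solution of the LP, so $p$ serves $q$.

**(B)** If $\bar q>0$ and the basic solution is the only solution of the LCP, then every $p$ that serves $q$ lies in $D_\alpha$. Indeed, $u=0$ must be the only minimizer of $\bar p^Tu$, while all small $u\geqq0$ are feasible.

We first identify the objectives that arise from (3). The equivalence of (a) and (b) below is essentially the first step in the proof of [7, Theorem 2]; for $q=0$ see also [5, Theorem 3.12]. The added condition (c) is useful because a principal transform clearly preserves it.

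**Theorem 1** Let the LCP be feasible and let $p\in R^n$. The following are equivalent.

(a) Conditions (3) can be satisfied with $r+M^Ts=p$.

(b) The DP is solvable and all its solutions satisfy $y+z>0$.

(c) The vector $p$ serves every feasible $q'$ in some neighborhood of $q$.

**Proof** (a)$\Rightarrow$(b). The LP is feasible and $s$ is dual feasible, so the DP is solvable. Any solution $y$ has $q^Ty\leqq q^Ts$, and hence

$$z^TZ_1+y^TZ_2=p^TZ_1-(q^Ty)c^T\geqq p^TZ_1-(q^Ts)c^T=r^TZ_1+s^TZ_2>0.$$

If $y_i=z_i=0$, component $i$ of the left side would be nonpositive.

(b)$\Rightarrow$(a). Let $s$ solve the DP and put $r=p-M^Ts$. For each $i$ the system

$$z+M^Ty=p,\quad q^Ty\leqq q^Ts,\quad y,z\geqq0,\quad y_i=z_i=0$$

is inconsistent. Farkas' lemma gives $g^i\in R^n$ and $c_i\geqq0$ with

$$g^i_j\leqq0\quad\text{and}\quad(Mg^i-c_iq)_j\leqq0\quad(j\neq i),\qquad p^Tg^i-c_iq^Ts>0.$$

Let $Z_1$ have columns $g^i$ and put $Z_2=MZ_1-qc^T$. Then (3) holds.

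(b)$\Rightarrow$(c). The dual feasible set is independent of $q$, lies in the nonnegative orthant and has finitely many vertices. For $q'$ near $q$, a vertex that is not optimal for $q$ is not optimal for $q'$ either. If such a $q'$ is feasible, its dual has an optimal vertex $y$, which therefore satisfies $y+z>0$. Every solution of the LP for $q'$ has $z^Tx=y^Tw=0$, and so $x^Tw=0$.

(c)$\Rightarrow$(b). Since $p$ serves $q$, the LP has a solution $x$ and the DP is solvable. Suppose a dual solution has $y_i=z_i=0$. For $t>0$ put

$$x'=x+te^i,\qquad w'=w+te^i,\qquad q'=w'-Mx'.$$

Then $x'$ is feasible for $q'$, and it is optimal because $z^Tx'=y^Tw'=0$. But $x'_iw'_i>0$, which contradicts (c) for small $t$. □

We can now replace the nondegenerate vertex assumption of [7, Theorem 2] by an exact criterion. For a feasible basis let

$$\delta=\{i\mid\bar q_i=0\},\qquad\gamma=N\setminus\delta.$$

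Thus $\delta$ consists of the indices with $x_i=w_i=0$ at the basic solution. Conditions on empty matrices are regarded as satisfied.

**Theorem 2** For a feasible LCP, conditions (3) can be satisfied if and only if there is a feasible basis such that

$$\begin{aligned}&\text{(i)}&&\bar M_{\delta\delta}\text{ is hidden Z},\\&\text{(ii)}&&\bar M_{\delta\gamma}\leqq\bar M_{\delta\delta}V\ \text{ for some matrix }V\geqq0.\end{aligned}\tag{5}$$

More precisely, under (3) the LP with $p=r+M^Ts$ has a unique solution, this solution is basic, and every basis yielding it satisfies (5). Conversely, the basic solution of any feasible basis satisfying (5) arises in this way.

**Proof** (Necessity) Assume (3), and let $y$ be an optimal vertex of the DP. The vectors $M_i^T$ with $y_i>0$ and $e^i$ with $z_i>0$ are linearly independent, so there are at most $n$ of them. By Theorem 1(b) there is exactly one for each $i$. Thus $\alpha=\{i\mid y_i>0\}$ is a basis. By complementary slackness every solution of the LP has $u=0$ for this basis. The solution is therefore unique and basic.

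Now take any basis yielding this solution. Property (c) passes to its principal transform, and hence so does (b). Dropping the bars, we may assume that $q\geqq0$ and that $x=0$ solves the LP. We may also assume $\delta\neq\emptyset$. The optimal value is zero, so the dual solutions are the dual feasible vectors with $y_\gamma=0$. Put

$$\Omega_0=\{y_\delta\geqq0\mid(M_{\delta\delta})^Ty_\delta\leqq p_\delta\},\qquad\Omega_1=\{y_\delta\in\Omega_0\mid(M_{\delta\gamma})^Ty_\delta\leqq p_\gamma\}.$$

The set $\Omega_1$ represents the dual solutions, so it is nonempty. By (b), $(M_{\delta\gamma})^Ty_\delta<p_\gamma$ throughout $\Omega_1$. Hence $\Omega_1$ is both closed and relatively open in the convex set $\Omega_0$, and so $\Omega_1=\Omega_0$.

It follows that (b) holds for the data $(M_{\delta\delta},0,p_\delta)$, whose dual solution set is $\Omega_0$. Theorem 1 then gives (i). Also, for $j\in\gamma$ the function $(M_{\delta j})^Ty_\delta$ is bounded above on $\Omega_0$. By linear programming duality there is a $v^j\geqq0$ with $M_{\delta\delta}v^j\geqq M_{\delta j}$. Taking these as the columns of $V$ gives (ii).

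(Sufficiency) Again work with the principal transform and drop the bars. By (i) there are Z-matrices $W_1,W_2$ and vectors $\rho,\sigma\geqq0$ with $M_{\delta\delta}W_1=W_2$ and $\rho^TW_1+\sigma^TW_2>0$. List $\delta$ before $\gamma$ and put

$$Z_1=\begin{pmatrix}W_1&-V\\0&I\end{pmatrix},\quad c=te,\quad Z_2=MZ_1-qc^T,\quad r=\begin{pmatrix}\rho\\te\end{pmatrix},\quad s=\begin{pmatrix}\sigma\\0\end{pmatrix}.$$

The rows of $Z_2$ indexed by $\delta$ form $(W_2,\ M_{\delta\gamma}-M_{\delta\delta}V)$. Its other rows are negative for large $t$, since $q_\gamma>0$. Thus $Z_1$ and $Z_2$ are Z-matrices. Moreover,

$$r^TZ_1+s^TZ_2=\big(\rho^TW_1+\sigma^TW_2,\ \ te^T-\rho^TV+\sigma^T(M_{\delta\gamma}-M_{\delta\delta}V)\big)$$

is positive for large $t$. So (3) holds for the transformed problem. Its basic solution is optimal, because $r^Tx+s^Tw$ vanishes there and is nonnegative on the feasible set. Property (c) carries this objective back to the original problem, where Theorem 1 gives (3). □

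**Remark 1** For $\delta=\emptyset$ we recover the converse in [7, Theorem 2]. For $\delta=\{i\}$, conditions (5) say that either $\bar M_{ii}>0$ or $\bar M_i\leqq0$.

If $M$ is a P-matrix, then so is $\bar M_{\delta\delta}$, which therefore maps some nonnegative vector to a positive one [4, Sections 3.3 and 4.1]. Hence (ii) is automatic, and (3) can be satisfied exactly when (i) holds. This is always the case for a P-matrix when $|\delta|\leqq2$. Indeed, if $\delta=\{i,j\}$, a further pivot on $i$ preserves the basic solution and the sign of $\bar M_{ji}$, and reverses the sign of $\bar M_{ij}$. At most two pivots make the block a Z-matrix.

The two counterexamples of [7] show that neither part of (5) can be omitted.

**Example 1** [7, Example 1] Let

$$M=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad q=\begin{pmatrix}-2\\-2\end{pmatrix}.$$

The only solution is $x=(2,0)^T$. For the basis $\{1\}$ we have $\delta=\{2\}$ and $\bar M_2=(1,-2)$. Thus (i) holds and (ii) fails.

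**Example 2** [7, Example 3, due to Pang] Let

$$M=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad q=0.$$

For the empty basis $\delta=N$, so (ii) is vacuous. If $MZ_1=Z_2$ with Z-matrices $Z_1,Z_2$, then both matrices are nonpositive. Thus (i) fails.

We turn to the dependence of the objective on $q$. Let $\mu(M)$ be the least cardinality of a set $\Pi\subset R^n$ such that every $q$ having a feasible basis is served by some $p\in\Pi$. By Theorem 2, these $q$ include all feasible $q$ for which (3) can be satisfied. If the principal minors of $M$ are nonzero, they are all the $q$ for which the LCP is solvable. The choice of $r,s$ made in [7] at a nondegenerate vertex is $p=A_\alpha^Te$, and by (A) these vectors give $\mu(M)\leqq2^n$.

We need one fact from degree theory [4, Section 6.1]. For an $R_0$-matrix $M$ there is an integer $\deg M$ such that

$$\sum_{\alpha\text{ a basis},\ q\in C_\alpha(M)}\operatorname{sgn}\det M_{\alpha\alpha}=\deg M\tag{6}$$

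for all $q$ outside a finite union of hyperplanes.

The lower bounds use the skew-symmetric matrix $S$ with $S_{ij}=\operatorname{sgn}(i-j)$. Its principal submatrices have the same form. Those of odd order are singular, and those of even order have determinant 1, as expansion of the Pfaffian shows by induction.

For any skew-symmetric matrix, two solutions $(x,w)$ and $(x',w')$ of the same LCP satisfy $(x-x')^T(w-w')=0$. This gives the familiar relation

$$x^Tw'=x'^Tw=0.\tag{7}$$

**Theorem 3** Every $R_0$-matrix $M$ of order $n$ satisfies $\mu(M)\leqq2^{n-1}$. For every $n\geqq1$, equality holds for some matrix whose principal minors are all nonzero.

**Proof** (Upper bound) Choose $\tau\in\{1,-1\}$ with $\tau\deg M\geqq0$, and let $\mathcal B$ be the family of bases whose minor has sign $\tau$. By (6), a vector $q$ outside the exceptional hyperplanes that has a feasible basis has one in $\mathcal B$. The cones of the bases are closed, full-dimensional and finite in number, so the same is true of every $q$. By (A) it suffices to find a set $\Pi$ meeting $D_\alpha$ for all $\alpha\in\mathcal B$.

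Divide the subsets of $N$ into the $2^{n-1}$ pairs $\alpha$, $\alpha\cup\{n\}$ with $n\notin\alpha$. Suppose both members of a pair lie in $\mathcal B$. Let $g_1,\dots,g_{n-1}$ be the first $n-1$ rows of $A_\alpha$, which are also those of $A_{\alpha\cup\{n\}}$. Then

$$M_n=\lambda I_n+\sum_jt_jg_j,\qquad\lambda=\det A_{\alpha\cup\{n\}}/\det A_\alpha>0.$$

For large $t$ the vector $(M_n+t\sum_jg_j)^T$ lies in both $D_\alpha$ and $D_{\alpha\cup\{n\}}$. Thus no pair needs more than one vector.

(Lower bound) For small $\varepsilon>0$ put

$$E=\operatorname{diag}(-\tfrac12,1,\dots,1),\qquad M=S-\varepsilon E,\qquad L=-M^T=S+\varepsilon E.$$

The minor $\det L_{\alpha\alpha}$ is $1+O(\varepsilon^2)$ for even $\alpha$, and $\varepsilon\sum_{i\in\alpha}E_{ii}+O(\varepsilon^3)$ for odd $\alpha$. It is therefore negative for $\alpha=\{1\}$ and positive otherwise. In particular, $L$ and $M$ have nonzero principal minors.

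The first row of $L$ is negative, so LCP$(L,p)$ is infeasible whenever $p_1<0$. Hence $\deg L=0$. If two of the open cones $D_\alpha=\operatorname{int}C_\alpha(L)$ with even $\alpha$ intersected, (6) would give $\deg L\geqq2-1$. These $2^{n-1}$ cones are therefore pairwise disjoint. It remains to show that $\Pi$ must meet each of them.

Fix an even $\alpha$ and a vector $q\in\operatorname{int}C_\alpha(S)$. The corresponding basic solution $(x^*,w^*)$ of LCP$(S,q)$ is nondegenerate, so by (7) it is the only solution. We claim that for small $\varepsilon$ every solution of LCP$(M,q)$ has $w_\alpha=0$ and $x_{N\setminus\alpha}=0$. Suppose instead that solutions $(x^k,w^k)$ violate this along a sequence $\varepsilon_k\to0$.

If a subsequence is bounded, it converges to $(x^*,w^*)$. Along it we eventually have $x^k_\alpha>0$ and $w^k_{N\setminus\alpha}>0$, and complementarity gives a contradiction.

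Otherwise we may assume that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to h$, where $h\geqq0$ and $Sh\geqq0$. The first row of $S$ forces $h=e^1$. Since $S_{j1}=1$ for $j>1$, we have for large $k$ that $x_1^k>0$ and $w_j^k>0$ for all $j>1$. Complementarity now gives

$$0=w_1^k=\tfrac12\varepsilon_kx_1^k+q_1,$$

so $q_1<0$. But $q_1=w_1^*+\sum_{j>1}x_j^*\geqq0$. This proves the claim.

For small $\varepsilon$ we also have $q\in\operatorname{int}C_\alpha(M)$. By (B), only vectors in $D_\alpha$ serve $q$. One $\varepsilon$ works for all the finitely many even $\alpha$, and so $\mu(M)\geqq2^{n-1}$. □

Finally we consider P-matrices. All $2^n$ cones $D_\alpha$ of a P-matrix have a common point exactly when it is hidden Z; see [10, 8] and [5, Theorem 3.15]. We show that, when the almost principal minors are nonzero, every large family of these cones has a sizable subfamily with a common point.

The induction is simplest without coordinates. A *system* of order $m$ consists of pairs of vectors $a_j^0,a_j^1$ in an $m$-dimensional real space, indexed by a set $J$ of $m$ elements, with two properties.

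**(S1)** The determinants of $(a_j^{\xi_j})_{j\in J}$, for $\xi\in Q=\{0,1\}^J$, are nonzero and of one sign.

**(S2)** For $i\neq j$ and $\xi\in Q$, the vectors $a_i^0$, $a_i^1$ and $a_l^{\xi_l}$ $(l\neq i,j)$ are linearly independent.

Let $D_\xi$ be the set of combinations of the $a_j^{\xi_j}$ with all coefficients positive, which is $\{0\}$ when $m=0$. Call $T\subseteq Q$ *linked* if the cones $D_\xi$, $\xi\in T$, have a common point.

A P-matrix with nonzero almost principal minors gives the system $a_j^0=e^j$, $a_j^1=M_j^T$. Indeed, the determinants in (S1) are its principal minors, and those in (S2) are, up to sign, its almost principal minors. The cones of this system are the $D_\alpha$.

A *subcube* $X\subseteq Q$ of dimension $|F|$ is obtained by fixing $\xi_j=b_j$ for $j$ outside a set $F$. Take the quotient of the space by the span of the fixed vectors $a_j^{b_j}$, $j\notin F$. The pairs indexed by $F$ form a system there, with cube $X$, since the relevant determinants change by one nonzero factor.

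Suppose that $p^0$ is a combination of all the fixed vectors with positive coefficients, and that the image of a vector $h$ lies in the quotient cone of each $\xi\in T\subseteq X$. Expanding $h$ in the vectors $a_j^{\xi_j}$ shows that

$$p^0+\varepsilon h\in D_\xi\quad\text{for all }\xi\in T\text{ and all small }\varepsilon>0.\tag{8}$$

In particular, a subset of $X$ is linked in the quotient if and only if it is linked in the original system.

**Lemma 1** In a system of order $m\geqq1$, fix $i\in J$, and let $Q^0$ and $Q^1$ be the halves of $Q$ with $\xi_i=0$ and $\xi_i=1$. Then $Q^0\times Q^1$ can be partitioned into products $X_b\times Y_b$ of subcubes such that $\dim X_b+\dim Y_b=m-1$ and the union of any linked subset of $X_b$ with any linked subset of $Y_b$ is linked.

**Proof** For $b\in\{0,1\}^{J\setminus\{i\}}$ write

$$a_i^1=\lambda a_i^0+\sum_{j\neq i}t_ja_j^{b_j}.$$

Here $\lambda>0$ by (S1), and every $t_j\neq0$ by (S2). Put $F=\{j\mid t_j<0\}$, $G=\{j\mid t_j>0\}$ and

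$$X_b=\{\xi\in Q^0\mid\xi_G=b_G\},\qquad Y_b=\{\eta\in Q^1\mid\eta_F=b_F\}.$$

These have dimensions $|F|$ and $|G|$, whose sum is $m-1$. The point

$$p^0=\lambda a_i^0+\sum_{j\in G}t_ja_j^{b_j}=a_i^1+\sum_{j\in F}|t_j|a_j^{b_j}$$

is a positive combination of the fixed vectors of $X_b$, and also of those of $Y_b$. The spans of these two sets of vectors add up to the whole space. Hence a single vector $h$ can be given arbitrary prescribed images in the two quotients. Applying (8) to both subcubes proves the assertion about linked sets.

Now let $(\xi,\eta)\in X_b\times Y_b$. With $f_j=\max(t_j,0)$ and $g_j=\max(-t_j,0)$ we have

$$a_i^1\equiv\sum_{j\neq i}\big(f_ja_j^{\xi_j}-g_ja_j^{\eta_j}\big)\pmod{\operatorname{span}a_i^0},\qquad f,g\geqq0,\quad f^Tg=0.$$

Use the $a_j^{\xi_j}$, $j\neq i$, as coordinate vectors in this quotient. The relation becomes an LCP $f=Bg+\hat q$, where $\hat q$ represents $a_i^1$ and the columns of $B$ represent the $a_j^{\eta_j}$. The principal minors of $B$ are ratios of determinants in (S1), so $B$ is a P-matrix and the solution is unique.

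Thus $(\xi,\eta)$ determines $F$ and $G$, and hence $b$, since $b_G=\xi_G$ and $b_F=\eta_F$. The $2^{m-1}$ products are therefore disjoint. Each has $2^{m-1}$ elements, so they partition $Q^0\times Q^1$. □

**Lemma 2** In a system of order $m$, let $U\subseteq Q$ satisfy $|U|\geqq2^{m-d}$, where $d\geqq0$. Then $U$ has a linked subset of some cardinality $k\geqq1$ with

$$m\leqq6dk+13k(k-1).\tag{9}$$

**Proof** We use induction on $m$. If $m\leqq6d$, and in particular if $m=0$, a single element suffices.

Otherwise $\log_2|U|>5m/6$. Let $\pi_j$ be the fraction of $U$ with $\xi_j=1$, and let $H$ be the binary entropy function. Subadditivity of entropy gives $\log_2|U|\leqq\sum_jH(\pi_j)$. Hence $H(\pi_i)>5/6>H(1/4)$ for some $i$. For this $i$, each of $U^0=U\cap Q^0$ and $U^1=U\cap Q^1$ has at least $|U|/4$ elements.

Choose $(\xi,\eta)$ uniformly from $U^0\times U^1$, and let $X_b\times Y_b$ be the product of Lemma 1 containing it. For fixed $\eta$, the sets $X_b$ with $\eta\in Y_b$ partition $Q^0$, and each is selected with probability $|X_b\cap U|/|U^0|$. Therefore

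$$\mathbb E\,\frac{|X_b|}{|X_b\cap U|}\leqq\frac{|Q^0|}{|U^0|}\leqq2^{d+1}.$$

The same bound holds for $Y_b$. For some $b$ the sum of the two ratios, and hence each ratio, is at most $2^{d+2}$.

Apply the induction hypothesis, with $d+2$ in place of $d$, to $X_b\cap U$ and $Y_b\cap U$ in their quotient systems. We obtain linked sets of sizes $k_1,k_2\geqq1$. By Lemma 1 their union is linked. Its size $k=k_1+k_2$ satisfies

$$\begin{aligned}m&\leqq1+6(d+2)k+13k_1(k_1-1)+13k_2(k_2-1)\\&=6dk+13k(k-1)+(1+12k-26k_1k_2).\end{aligned}$$

The last term is nonpositive because $2k_1k_2\geqq k$. □

In the opposite direction, few cones can overlap near a skew-symmetric matrix such as $S$.

**Lemma 3** Let $K$ be a skew-symmetric matrix of order $n\geqq1$ whose principal minors of even order are nonzero. If $L$ is sufficiently close to $K$, no point lies in $\operatorname{int}C_\alpha(L)$ for more than $n$ even sets $\alpha$.

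**Proof** We use induction on $n$. For $n=1$ there is only one even set. If the assertion fails for $n$, there are matrices $L^k\to K$, vectors $q^k$ and a fixed family $T$ of more than $n$ even sets with $q^k\in\operatorname{int}C_\alpha(L^k)$ for all $\alpha\in T$. After scaling and taking a subsequence, $q^k\to q\neq0$. By continuity every member of $T$ is a feasible basis of LCP$(K,q)$.

For a basic solution $x$ arising in this way, let $T(x)$ consist of the members of $T$ that yield it, and let $\delta(x)=\{i\mid x_i=w_i=0\}$. Since $q\neq0$, we have $\delta(x)\neq N$. We claim that

$$|T(x)|\leqq\max(1,|\delta(x)|).\tag{10}$$

Fix $\alpha\in T(x)$. Every member of $T(x)$ has the form $\alpha\triangle\beta$, with $\beta$ an even subset of $\delta=\delta(x)$. This proves (10) if $\delta$ is empty.

Otherwise take principal transforms at $\alpha$, so that $\bar L^k\to\bar K$. The matrix $\bar K$ is skew-symmetric, because exchanging variables preserves the identity $x^Tw=0$ on the subspace $w=Kx$. Its even principal minors are nonzero, because $\beta$ is a basis for $\bar K$ exactly when $\alpha\triangle\beta$ is a basis for $K$. For $\alpha\triangle\beta\in T(x)$, the corresponding basic solution of LCP$(L^k,q^k)$ has

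$$u_\beta>0,\qquad u_{N\setminus\beta}=0,\qquad v_\beta=0,\qquad v_{N\setminus\beta}>0.$$

The rows indexed by $\delta$ therefore show that $\bar q^k_\delta\in\operatorname{int}C_\beta(\bar L^k_{\delta\delta})$. The induction hypothesis for $\bar K_{\delta\delta}$ now gives (10).

If all members of $T$ yield the same solution, (10) contradicts $|T|>n$. So let $x\neq x'$ be two of these basic solutions. Let $\omega$ be the union of the supports of all solutions of LCP$(K,q)$. By (7), every solution satisfies $w_\omega=0$ and $x_{N\setminus\omega}=0$. Since there are two solutions, $\omega$ is not a basis, and so it is odd. Then $K_{\omega\omega}$ has rank $|\omega|-1$, and all solutions lie on one line. A line contains at most two vertices of the feasible set, so $T=T(x)\cup T(x')$.

The set $\delta(x)$ is nonempty, since it contains $\alpha\triangle\omega$ for $\alpha\in T(x)$. The same holds for $\delta(x')$. If an index $i$ belonged to both sets, then $x$ and $x'$ would both be the basic solution of the even set $\omega\triangle\{i\}$. So the sets are disjoint, and (10) gives $|T|\leqq|\delta(x)|+|\delta(x')|\leqq n$, a contradiction. □

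**Theorem 4** Every P-matrix $M$ of order $n$ with nonzero almost principal minors satisfies

$$\mu(M)\leqq\frac{7\cdot2^n}{\sqrt n}.$$

For every $n\geqq1$ there is a positive definite matrix, not required to be symmetric, with nonzero almost principal minors and $\mu(M)\geqq2^{n-1}/n$.

**Proof** (Upper bound) By (A) it suffices to meet all the cones $D_\alpha$. Let $U$ index the cones not yet met. As long as $|U|\geqq2^n/\sqrt n$, apply Lemma 2 with $m=n$ and $d=\log_2\sqrt n\leqq0.6\sqrt n$. The resulting linked set has $k\geqq\sqrt n/6$, for otherwise the right side of (9) would be less than $(0.6+13/36)n<n$. Add a common point of these cones to $\Pi$ and repeat.

This uses at most $6\cdot2^n/\sqrt n$ vectors. Fewer than $2^n/\sqrt n$ cones then remain, and we add one vector for each.

(Lower bound) Take an open neighborhood of $K=S$ as in Lemma 3. The positive definite matrices $M$ with $-M^T$ in this neighborhood form an open set, which contains $S+\varepsilon I$ for small $\varepsilon>0$. This set therefore contains a matrix $M$ with nonzero almost principal minors.

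Since $M$ is a P-matrix, (B) applies to every $\alpha$ and every $q\in\operatorname{int}C_\alpha(M)$. So $\Pi$ must meet each of the $2^{n-1}$ cones $D_\alpha=\operatorname{int}C_\alpha(-M^T)$ with even $\alpha$. By Lemma 3, one vector lies in at most $n$ of them. □

**Remark 2** The sets $\Pi$ constructed in Theorems 3 and 4 contain, for each $q$ having a feasible basis, a vector $p\in D_\alpha$ for some feasible basis $\alpha$. If all solutions of that LCP are nondegenerate, then $q$ is interior to $C_\alpha(M)$. By (A) and Theorem 1, conditions (3) can then be satisfied with $r+M^Ts\in\Pi$. For the matrices of Theorem 4, the converse in [7, Theorem 2] thus holds under its original hypothesis, with the objective drawn from a fixed set of at most $7\cdot2^n/\sqrt n$ vectors.

These bounds count objectives and make no claim about the cost of finding them. We do not know whether the $R_0$ assumption in Theorem 3 or the assumption on almost principal minors in Theorem 4 can be removed. The correct power of $n$ in Theorem 4, between $1/2$ and $1$, also remains open.
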